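# Exact coverage error of bootstrap bands for ROC and quantile curves, and a nearly root-N accurate band without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Simultaneous confidence bands for a receiver operating characteristic (ROC) curve or a quantile function are commonly calibrated by the bootstrap or the Bayesian bootstrap (BB). We determine their accuracy on a fixed compact subinterval of $(0,1)$. The curve is assumed twice continuously differentiable with positive slope, and the samples have comparable sizes with total $N$. We couple the empirical ROC process to its Gaussian limit with error $N^{-1/2}\log N$, which is best possible, and approximate the resampled processes to the same order by explicit non-Gaussian processes. When the sample sizes are in a fixed ratio, it follows that the constant-width bootstrap and BB bands have coverage $1-\alpha+CN^{-1/4}+o(N^{-1/4})$. The constant $C$ is strictly positive and is expressed through a Bessel process. The defect disappears if the band is calibrated by the difference between the curves of two complementary half samples. This method has no bandwidth or other tuning parameter, and its coverage error is $O(N^{-1/2}\log^4N)$.

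**Key words:** Bayesian bootstrap; Bessel process; Confidence band; Coverage error; Half samples; ROC curve; Strong approximation.

## 1 Introduction

A diagnostic marker with distribution $F$ among controls and $G$ among cases is summarized by its ROC curve $R(t)=\bar G(\bar F^{-1}(t))$, the sensitivity attained at false positive rate $t$. A claim that the marker performs adequately, or beats a competitor, over a range of false positive rates calls for a simultaneous band. The limit law of the maximal error of the empirical curve depends on the slope $R'$, a ratio of two densities, throughout that range. Resampling is attractive because it avoids estimating the slope. Freedom from bandwidth selection was one motive for the method of Gu, Ghosal and Roy (2008), which is based on the BB of Rubin (1981).

Such bands are known to be asymptotically valid. This leaves two questions. How far is the true coverage from the nominal level? Must accuracy be lost by refusing to smooth? The relevant earlier work is as follows.

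- Bickel and Freedman (1981) justified the bootstrap for the quantile process, and Li, Tiwari and Wells (1996) did so for the ROC process. Beare and Kaji (2026) found the exact condition for convergence of the latter process in $L^1$. These results give no rates.
- Gu and Ghosal (2008) approximated the empirical, bootstrap and BB versions of the ROC process by Kiefer processes. On a fixed interval their error for the normalized processes is $N^{-1/4}$, up to logarithms. For the empirical version, Hsieh and Turnbull (1996) state a Brownian bridge approximation with error $o(N^{-1/2}\log^2N)$.
- For a single quantile, the bootstrap distribution has a random error of order $N^{-1/4}$ (Singh, 1981). This error largely cancels in coverage probabilities (Hall and Martin, 1991; see also the discussion in Portnoy, 2012). So the rate of a strong approximation does not settle the accuracy of a band.
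- Hall, Hyndman and Fan (2004), Horváth, Horváth and Zhou (2008), and Bertail, Clémençon and Vayatis (2008) use smoothing. The last paper approximates the law of the maximal error to order $N^{-2/5}$, up to logarithms. This is the best proved rate for ROC bands that we know.

We answer both questions on a fixed interval $[a,b]\subset(0,1)$, for curves that are twice continuously differentiable with positive slope.

First, we obtain strong approximations with error $N^{-1/2}\log N$ (Theorems 3.1 and 3.2). They identify the remainder of order $N^{-1/4}$ in the resampled process as an increment of the original empirical process over a random lag.

Second, for bands this remainder does not cancel. A maximum selects the places where the remainder is favorable, so a centered error becomes a bias. With sample sizes in a fixed ratio, the constant-width bootstrap and BB bands overcover by a positive multiple of $N^{-1/4}$, for every such curve and at every level (Theorem 4.1).

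Third, smoothing is unnecessary. Split the data at random into two halves, and use half the difference of the two empirical curves in place of the bootstrap error. The resulting band has coverage error $O(N^{-1/2}\log^4N)$ (Theorem 4.2). The method estimates the law of the maximal error at the parametric rate, up to logarithms, although that law depends on the whole function $R'$.

Half samples are an old tool for variance estimation in surveys (McCarthy, 1969; Shao and Wu, 1992). Our contribution is their higher accuracy for bands. Three ideas in the proofs come from elsewhere. Lemma 3.1 adapts the dyadic scheme of Komlós, Major and Tusnády (1975); compare Horváth (2000) on randomly weighted empirical processes. Lemma 4.1 rests on the Gaussian isoperimetric inequality. Lemma 4.2 magnifies a path at its maximum, as Asmussen, Glynn and Pitman (1995) did to study discretization error.

## 2 Notation

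We treat two cases together.

*ROC case.* The samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ are i.i.d. and independent of each other, $F$ and $G$ are continuous, and $N=m+n$. Let $\hat R(t)$ be the fraction of the $Y_j$ that exceed the $\lceil mt\rceil$th largest $X_i$. Almost surely
$$\hat R=\mathbb V_n\circ R\circ\mathbb U_m^{-1},\tag{1}$$
where $\mathbb U_m$ and $\mathbb V_n$ are the empirical distribution functions of the uniform variables $\bar F(X_i)$ and $\bar G(Y_j)$.

*Quantile case.* There is one sample and $N=m$. Here $R=F^{-1}$, and $\hat R=R\circ\mathbb U_m^{-1}$ is the empirical quantile function. All terms below that refer to the second sample are omitted.

**Condition A:** $R$ is twice continuously differentiable with $R'>0$ on an open interval $J_0\subset(0,1)$ containing $[a,b]$, where $a<b$. In the ROC case, $m/N$ stays in a compact subset of $(0,1)$.

Every binormal ROC curve has this smoothness. Fix a compact interval $J\subset J_0$ whose interior contains $[a,b]$. Let $\|\cdot\|$ be the supremum norm on $[a,b]$, and put
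$$\varepsilon=N^{-1/2},\qquad L=\log N.$$
We take $N$ large. Constants $c,C$ may change from line to line. Unless a level $\alpha$ or a point $x$ has been fixed, they depend only on the intervals and on bounds for $R'$, $1/R'$, $|R''|$, $N/m$ and $N/n$. An event holds *w.h.p.* if its complement has probability $O(N^{-2})$. A term $\mathcal O(r_N)$ is bounded by $Cr_N$ w.h.p., uniformly on the interval concerned. Probability spaces are extended when necessary.

**Resampling.** Attach weights $w_i$ and $w'_j$ to the two ordered samples, taken in decreasing order in the ROC case and increasing order in the quantile case. The two weight vectors are independent of each other and of the data. The weighted curve is $\Lambda_2\circ\hat R\circ\Lambda_1$, where
$$\Lambda_1(t)=m^{-1}\min\{k:w_1+\dots+w_k\ge t\},\qquad \Lambda_2(v)=\sum_{j\le nv}w'_j .$$

Table 1: The three schemes. The weights $w'$ are defined in the same way as $w$.

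| Scheme | Weights | Curve | Error process |
|---|---|---|---|
| Bootstrap | multinomial counts divided by $m$ | $R^*$ | $D^*=\sqrt N(R^*-\hat R)$ |
| BB | Dirichlet$(1,\dots,1)$ | $R^*$ | $D^*=\sqrt N(R^*-\hat R)$ |
| Split | $(1\pm e_i)/m$ | $R^\pm$ | $D^{\rm s}=\frac12\sqrt N(R^+-R^-)$ |

In the last row $(e_i)$ is a uniformly random sequence of signs with sum zero. Thus $R^+$ and $R^-$ are the empirical curves of complementary halves. For this scheme the sample sizes are assumed even; otherwise discard an observation.

Put $D=\sqrt N(\hat R-R)$. For each scheme, let $\hat\Psi$ be the conditional distribution function of the norm of its error process, given the data. Let $\hat c_\alpha=\inf\{x:\hat\Psi(x)\ge1-\alpha\}$. The band is $\hat R\pm N^{-1/2}\hat c_\alpha$ on $[a,b]$, and its coverage is $P(\|D\|\le\hat c_\alpha)$.

**Gaussian processes.** For independent Brownian bridges $B_1,B_2$ define
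$$A_1=\sqrt{N/m}\,B_1,\quad A_2=\sqrt{N/n}\,B_2,\quad Z=R'A_1+A_2\circ R,\quad \sigma^2=\frac Nm R'^2+\frac Nn R' .$$
We regard $Z$ as a process on $J$, continued by its end values outside $J$. Let $\Psi$ be the distribution function of $\|Z\|$.

Call a continuous function $z$ *regular* if, for all $s,t$ in its domain,
$$|z(t)|\le K\sqrt L,\qquad |z(t)-z(s)|\le K\sqrt{L(|t-s|+\varepsilon^2)} .$$
For a large constant $K$, the processes $A_1,A_2,Z$ are regular w.h.p. This follows from a union bound over a grid of mesh $1/N$.

A Brownian bridge solves $dB=dW-B\,dt/(1-t)$. Hence on $J$
$$dZ=\sigma\,dW+V\,dt,\qquad P(\sup\nolimits_J|V|>l)\le Ce^{-cl^2},\tag{2}$$
where $W$ is a Brownian motion and the adapted drift is
$$V=R''A_1-\frac{R'A_1}{1-t}-\frac{R'\,(A_2\circ R)}{1-R}.$$
In particular, the oscillation of $Z$ over any interval $I$ satisfies
$$P(\operatorname{osc}_IZ>y)\le Ce^{-cy^2/|I|}.\tag{3}$$
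By Theorem C, the law of $Z-Z(a)$ on $[a,b]$ is absolutely continuous with respect to that of a deterministically time-changed Brownian motion. So $Z$ has a unique maximizer and a unique minimizer in $[a,b]$, and the law of $\max Z-\min Z$ has no atoms.

## 3 Strong approximations for the empirical and resampled processes

**Theorem 3.1** (Optimal Gaussian approximation) Under Condition A, the pair $(A_1,A_2)$ can be constructed so that
$$D=Z+\mathcal O(N^{-1/2}\log N)\quad\text{on }J.$$
There is $c>0$ such that $P(\|D-Z_N'\|\ge cN^{-1/2}\log N)\to1$ for every sequence of processes $Z'_N$ with continuous paths.

The quantile case goes back to Csörgő and Révész (1978). In the ROC case, inserting the usual couplings into (1) gives a bridge evaluated at a random time. Replacing that time by $R(t)$ costs about $N^{-1/4}$. We change the bridge instead, using a lemma proved in Section 6.

Let $J'$ be $J$ or $[a,b]$, and write $f(I)=f(t)-f(s)$ for $I=[s,t]$. The *cells of level $j$* are the $2^j$ consecutive subintervals $I$ of $J'$ with $R(I)=\ell_j:=2^{-j}R(J')$. Only levels with $\ell_j\ge\varepsilon^2L$ are used. A *chain* is a nested sequence $I_0\supset I_1\supset\cdots$ with one cell from each level. Call a process $Y$ *tame* if w.h.p.
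$$\sup\nolimits_{J'}|Y|\le C\sqrt L\qquad\text{and}\qquad\sum_jY(I_j)^2/\ell_j\le CL\ \text{ for every chain}.$$

**Lemma 3.1** Consider the ROC case under Condition A. Let $\phi:J'\to[0,1]$ be nondecreasing and measurable with respect to a $\sigma$-field $\mathcal F$. Let $B$ be a Brownian bridge independent of $\mathcal F$.

(i) If w.h.p. $\phi(I)\le CR(I)$ for all cells $I$, then $B\circ\phi$ is tame. Sums of tame processes, and their products with fixed Lipschitz functions, are tame.

(ii) If $\phi=R+\varepsilon Y+\mathcal O(\varepsilon^2L)$ with $Y$ tame, there is a Brownian bridge $\tilde B$, independent of $\mathcal F$, such that $B\circ\phi=\tilde B\circ R+\mathcal O(\varepsilon L)$ on $J'$.

**Proof of Theorem 3.1:** By Theorem A,
$$\mathbb U_m^{-1}=\mathrm{id}+\varepsilon A_1+\mathcal O(\varepsilon^2L),\qquad \mathbb V_n=\mathrm{id}+\varepsilon\tilde A+\mathcal O(\varepsilon^2L),$$
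where $\tilde A$ has the law of $A_2$ and is independent of $(\mathbb U_m,A_1)$. Taylor's formula gives
$$\phi:=R\circ\mathbb U_m^{-1}=R+\varepsilon R'A_1+\mathcal O(\varepsilon^2L)\quad\text{on }J.$$
This settles the quantile case. In the ROC case, (1) gives $\hat R=\phi+\varepsilon\tilde A\circ\phi+\mathcal O(\varepsilon^2L)$. Since $R'A_1$ is tame, Lemma 3.1 supplies $A_2$, independent of $A_1$, with $\tilde A\circ\phi=A_2\circ R+\mathcal O(\varepsilon L)$.

For the lower bound, represent uniform spacings by normalized exponential variables. With probability tending to one, some spacing with index strictly between $ma$ and $mb$ exceeds $L/(2m)$. In the ROC case, the number of $Y_j$ in the corresponding gap is conditionally binomial with mean at least $cL$. So in both cases $D$ has a jump of size at least $c\varepsilon L$, with probability tending to one. A continuous function differs from $D$ somewhere by at least half of this jump. □

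Let $\mathcal G$ be generated by the data and the pair $(A_1,A_2)$ just constructed. The weights are drawn independently of $\mathcal G$.

**Theorem 3.2** (Second-order approximation of the resampled processes) Assume Condition A. For each scheme there is a copy $(A_1^*,A_2^*,Z^*)$ of $(A_1,A_2,Z)$, independent of $\mathcal G$, such that the following holds on $[a,b]$. For the bootstrap and the BB,
$$D^*(t)=Z^*(t)+Z(t+\varepsilon A_1^*(t))-Z(t)+\mathcal O(\varepsilon L).\tag{4}$$
For the split scheme,
$$D^{\rm s}(t)=\tfrac12\{Z^*(t^+)+Z^*(t^-)\}+\tfrac12\{Z(t^+)-Z(t^-)\}+\mathcal O(\varepsilon L),\tag{5}$$
where $t^\pm$ is the smallest solution $u\in[0,1]$ of $u=t\pm\varepsilon A_1^*(u)$.

**Proof of Theorem 3.2:**

1. **Proof of (4).** For the bootstrap, $\Lambda_1$ is a uniform empirical quantile function and $\Lambda_2$ a uniform empirical distribution function, up to roundings of size $O(1/N)$. For the BB the roles are exchanged, with sample sizes $m-1$ and $n-1$. In both cases Theorem A gives
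$$\Lambda_1=\mathrm{id}+\varepsilon A_1^*+\mathcal O(\varepsilon^2L),\qquad\Lambda_2=\mathrm{id}+\varepsilon\tilde A+\mathcal O(\varepsilon^2L),$$
with $(\Lambda_1,A_1^*)$, $(\Lambda_2,\tilde A)$ and $\mathcal G$ independent. By Theorem 3.1,
$$\phi:=\hat R\circ\Lambda_1=R+\varepsilon(R'A_1^*+Z\circ\Lambda_1)+\mathcal O(\varepsilon^2L).$$
Here $Z\circ\Lambda_1=R'\cdot(A_1\circ\Lambda_1)+A_2\circ R\circ\Lambda_1+\mathcal O(\varepsilon L)$. Regularity of $A_1^*$ gives $\Lambda_1(I)\le CR(I)$ for all cells, so both main terms are tame. Apply Lemma 3.1(ii), with $\mathcal F$ generated by $\mathcal G$, $\Lambda_1$ and $A_1^*$. It yields $A_2^*$ with $\tilde A\circ\phi=A_2^*\circ R+\mathcal O(\varepsilon L)$. Since $R^*=\Lambda_2\circ\phi$,
$$D^*=Z^*+Z\circ\Lambda_1-Z+\mathcal O(\varepsilon L).$$
By regularity of $Z$, we may replace $\Lambda_1(t)$ by $t+\varepsilon A_1^*(t)$.

2. **Proof of (5).** By Theorem A,
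$$m^{-1}\sum_{i\le mu}e_i=-\varepsilon A_1^*(u)+\mathcal O(\varepsilon^2L),\qquad \Lambda_2^\pm=\mathrm{id}\pm\varepsilon\tilde A+\mathcal O(\varepsilon^2L).$$
Hence $u=\Lambda_1^\pm(t)$ solves $u=t\pm\varepsilon A_1^*(u)$ up to $\mathcal O(\varepsilon^2L)$. An exact solution exists by continuity. The distance $\delta=|\Lambda_1^\pm(t)-t^\pm|$ satisfies $\delta\le C\varepsilon^2L+C\varepsilon\sqrt{L(\delta+\varepsilon^2)}$ w.h.p., so $\delta=\mathcal O(\varepsilon^2L)$.

   Apply Lemma 3.1(ii) on $J$ with $\phi=\hat R$, and with $\mathcal F$ generated by $\mathcal G$, $(e_i)$ and $A_1^*$. This gives $\tilde A\circ\hat R=A_2^*\circ R+\mathcal O(\varepsilon L)$. Therefore
$$R^\pm(t)=R(t^\pm)+\varepsilon Z(t^\pm)\pm\varepsilon A_2^*(R(t^\pm))+\mathcal O(\varepsilon^2L).$$
Also $R(t^\pm)=R(t)\pm\varepsilon(R'A_1^*)(t^\pm)+\mathcal O(\varepsilon^2L)$. Thus $R^\pm(t)=R(t)+\varepsilon(Z\pm Z^*)(t^\pm)+\mathcal O(\varepsilon^2L)$, and (5) follows. □

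**Remark 1:** Both (4) and (5) contain an increment of $Z$ of size about $N^{-1/4}$. In (4) it is added to a complete copy of the limit process. In (5) it combines with $Z^*$ to give $\frac12\{(Z+Z^*)(t^+)-(Z-Z^*)(t^-)\}$. The processes $Z+Z^*$ and $Z-Z^*$ are independent, and each is read at only one time. This is why the two schemes behave differently.

## 4 Coverage accuracy of the bands

### 4.1 Main theorems

Let $W$ be a two-sided Brownian motion. Let $\rho$ be an independent two-sided Bessel process: $(\rho(u))_{u\ge0}$ and $(\rho(-u))_{u\ge0}$ are independent three-dimensional Bessel processes started at zero. Define the universal constant
$$\kappa=E\sup_{u\in\mathbb R}\{W(u+1)-W(u)-\rho(u)\}.$$
Lemma 4.2 and Proposition 5.1 show that $0.98<\kappa<\infty$. Let $\tau$ be the maximizer of $|Z|$ on $[a,b]$, and put
$$\theta(x)=\frac{d}{dx}E\big[\sigma(\tau)|A_1(\tau)|^{1/2};\ \|Z\|\le x\big].$$
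We shall see that $\theta$ and $\Psi'$ are continuous and strictly positive on $(0,\infty)$. Let $c_\alpha=\Psi^{-1}(1-\alpha)$.

**Theorem 4.1** (Exact error of the bootstrap and BB bands) Assume Condition A, with $m/N$ fixed. For either the bootstrap or the BB, and each $\alpha\in(0,1)$,
$$P(\|D\|\le\hat c_\alpha)=1-\alpha+\kappa\,\theta(c_\alpha)N^{-1/4}+o(N^{-1/4}),\tag{6}$$
$$N^{1/4}(\hat c_\alpha-c_\alpha)\to\kappa\,\theta(c_\alpha)/\Psi'(c_\alpha)>0\quad\text{in probability}.\tag{7}$$

**Theorem 4.2** (Accuracy of the split band) Assume Condition A, with even sample sizes. For the split scheme, with probability $1-O(N^{-1})$,
$$\sup_x|\hat\Psi(x)-P(\|D\|\le x)|\le CN^{-1/2}\log^4N .\tag{8}$$
Moreover,
$$\sup_{0<\alpha<1}|P(\|D\|\le\hat c_\alpha)-(1-\alpha)|\le CN^{-1/2}\log^4N .\tag{9}$$

### 4.2 Proofs of the main theorems

We first separate a random constant from $Z^*$. Choose $\chi\in C^1[0,1]$ with $\chi(0)=\chi(1)=0$ and $\chi=1/R'$ on $J$. This function lies in the Cameron–Martin space of $A_1^*$. So
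$$A_1^*=A^\circ+\zeta\chi,\qquad Z^*=Z^\circ+\zeta,$$
where $\zeta$ is a centered normal variable independent of $(A^\circ,Z^\circ,A_2^*)$. Its variance is bounded above and below. Denote its density by $\varphi$.

For $x>0$, with extrema taken over $[a,b]$, put
$$y_+=x-\max Z^\circ,\qquad y_-=-x-\min Z^\circ,\qquad g(p,q)=P(q\le\zeta\le p).$$
Then $\Psi(x)=Eg(y_+,y_-)$, and $P(y_+=y_-)=0$ because the range of $Z^*$ has no atoms. Let $\tau_+$ and $\tau_-$ be the maximizer and minimizer of $Z^\circ$. Given $(A^\circ,Z^\circ)$, the equation $\|Z^*\|=x$ has the two solutions $\zeta=y_\pm$ if $y_-<y_+$, and none if $y_->y_+$. A change of variables therefore gives
$$\Psi'(x)=\sum_\pm E[\varphi(y_\pm);\,y_-<y_+],\qquad
\theta(x)=\sum_\pm E\big[\varphi(y_\pm)\sigma(\tau_\pm)|\xi_\pm(\tau_\pm)|^{1/2};\,y_-<y_+\big],\tag{10}$$
where $\xi_\pm=A^\circ+y_\pm\chi$.

Both functions are continuous by dominated convergence, and $\Psi'\le C$. For positivity, note that $R'(\tau_+)\xi_+(\tau_+)=x-A_2^*(R(\tau_+))$. With positive probability $A_1^*$ and $A_2^*$ are uniformly so small that this number is positive and $y_-<y_+$.

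Let $\mathbb D_y[z]$ denote the right side of (4) or (5), without the remainder, when $\zeta$ is set equal to $y$ and $Z$ is replaced by a function $z$. Put
$$\bar\Psi(x)=P(\|\mathbb D_\zeta[Z]\|\le x),\qquad \eta=C_0\,\varepsilon^{1/2}L^{3/4},$$
with $C_0$ a large constant. The proofs of the next two lemmas are in Section 6.

**Lemma 4.1** Under Condition A, the following hold for each of the three schemes.

(i) Suppose that $A^\circ,Z^\circ,z,\tilde z$ are regular, that $h=z-\tilde z$ is absolutely continuous, and that $|y|,|y'|\le3K\sqrt L$. Then
$$\|\mathbb D_y[z]-Z^\circ-y\|\le\eta,\tag{11}$$
$$\|\mathbb D_{y'}[z]-\mathbb D_y[z]-(y'-y)\|\le C\big(\sqrt{\varepsilon L|y'-y|}+\varepsilon L\big),\tag{12}$$
$$|\mathbb D_y[z](t)-\mathbb D_y[\tilde z](t)|\le\int_{|s-t|\le\eta^2}|h'(s)|\,ds,\qquad t\in[a,b].\tag{13}$$

(ii) With probability $1-O(N^{-1})$, $\ \sup_x|\hat\Psi(x)-\bar\Psi(x)|\le C\varepsilon L^4$.

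Part (ii) says that the data-dependent term in (4) and (5) averages out almost completely in the law of the maximum. The reason is that the resampled maximum can occur at many different places.

**Lemma 4.2** Let $Z$ and $Z^*$ be copies of a fixed process of the form (2), with $\sigma$ deterministic, continuous and positive. Let $\xi$ be a continuous process with $E\|\xi\|^2<\infty$, and let $\Gamma$ be a bounded random variable. Suppose that $(Z^*,\xi,\Gamma)$ is independent of $Z$. Let $\tau_+$ maximize $Z^*$ on $[a,b]$, and put
$$\Delta=\max_{a\le t\le b}\{Z^*(t)+Z(t+\varepsilon\xi(t))-Z(t)\}-Z^*(\tau_+).$$
As $\varepsilon\to0$, we have $E\Delta^2=O(\varepsilon)$ and
$$\varepsilon^{-1/2}E[\Gamma\Delta]\to\kappa\,E\big[\Gamma\sigma(\tau_+)|\xi(\tau_+)|^{1/2}\big].$$

**Proof of Theorem 4.1:** Theorem 3.1 and the bound $\Psi'\le C$ give
$$\sup_x|P(\|D\|\le x)-\Psi(x)|\le C\varepsilon L.\tag{14}$$
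Fix $x>0$ and $u\in\mathbb R$, and let $x_N=x+u\sqrt\varepsilon$. Define
$$\Delta_+=\max\mathbb D_{y_+}[Z]-x,\qquad\Delta_-=-\min\mathbb D_{y_-}[Z]-x .$$
These are the variables $\Delta$ of Lemma 4.2 for $(Z^*,Z,\xi_+)$ and for $(-Z^*,-Z,\xi_-)$. Neither involves $\zeta$. Since $m/N$ is fixed, the laws of these triples do not depend on $N$.

W.h.p. Lemma 4.1(i) applies at $y=y_\pm$ and at $y=\zeta$. Then $|\Delta_\pm|\le\eta$ by (11). Put $d=\zeta-(y_++u\sqrt\varepsilon-\Delta_+)$, so that $|\zeta-y_+|\le|d|+2\eta$. By (12),
$$|\max\mathbb D_\zeta[Z]-x_N-d|\le|d|/2+C\sqrt{\varepsilon L\eta}.$$
So $\max\mathbb D_\zeta[Z]-x_N$ has the sign of $d$ unless $|d|\le C\sqrt{\varepsilon L\eta}$. The exception has probability $o(\sqrt\varepsilon)$. Treating the minimum in the same way and integrating out $\zeta$, we obtain
$$\bar\Psi(x_N)=E\,g\big(y_++u\sqrt\varepsilon-\Delta_+,\ y_--u\sqrt\varepsilon+\Delta_-\big)+o(\sqrt\varepsilon).$$
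The function $g$ is Lipschitz, and is almost surely differentiable at $(y_+,y_-)$. The variables $\Delta_\pm/\sqrt\varepsilon$ are bounded in $L^2$. We may therefore expand under the expectation. By Lemma 4.2 and (10),
$$\begin{aligned}\bar\Psi(x_N)&=\Psi(x)+\sum_\pm E\big[\varphi(y_\pm)(u\sqrt\varepsilon-\Delta_\pm);\,y_-<y_+\big]+o(\sqrt\varepsilon)\\&=\Psi(x)+\sqrt\varepsilon\,\{u\Psi'(x)-\kappa\theta(x)\}+o(\sqrt\varepsilon).\end{aligned}$$
Take $x=c_\alpha$ and $u_0=\kappa\theta(c_\alpha)/\Psi'(c_\alpha)$. Use the last display with $u=u_0\pm\delta$, where $\delta>0$. Lemma 4.1(ii) then shows that, with probability $1-O(N^{-1})$,
$$c_\alpha+(u_0-\delta)\sqrt\varepsilon\le\hat c_\alpha\le c_\alpha+(u_0+\delta)\sqrt\varepsilon .$$
This proves (7). Apply (14) at these two deterministic bounds and let $\delta\downarrow0$ to get (6). □

**Proof of Theorem 4.2:** Unconditionally, the two halves are independent samples from the original populations. Apply Theorem 3.1 to each half:
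$$\sqrt{N/2}\,(R^\pm-R)=Z_\pm+\mathcal O(\varepsilon L),$$
where $Z_+$ and $Z_-$ are independent copies of $Z$. Thus $D^{\rm s}=(Z_+-Z_-)/\sqrt2+\mathcal O(\varepsilon L)$, and the main term has the law of $Z$. Since $\Psi'\le C$,
$$\sup_x|E\hat\Psi(x)-\Psi(x)|\le C\varepsilon L .$$
Taking expectations in Lemma 4.1(ii) gives $\sup|E\hat\Psi-\bar\Psi|\le C\varepsilon L^4$. A second use of that lemma gives
$$\sup|\hat\Psi-\Psi|\le r:=C\varepsilon L^4$$
with probability $1-O(N^{-1})$. Together with (14), which does not need $m/N$ fixed, this proves (8).

On the same event $|\Psi(\hat c_\alpha)-(1-\alpha)|\le r$ for every $\alpha$, because $\Psi$ is continuous. So $\hat c_\alpha$ lies between the quantiles of $\Psi$ at levels $1-\alpha\pm r$, read as $0$ or $\infty$ when the level falls outside $(0,1)$. Now (9) follows from (14). □

### 4.3 Transformed scales and comparison of two curves

**Corollary 4.3** Let $\psi$ be twice continuously differentiable with $\psi'>0$ near $R(J)$, as is the logit in the ROC case. Under their respective assumptions, Theorems 4.1 and 4.2 hold for bands of constant width on the scale of $\psi$. The process $Z$ and the function $\sigma$ are then multiplied by $\psi'\circ R$.

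**Proof:** All the curves are within $\mathcal O(\varepsilon\sqrt L)$ of $R$. Each error process is therefore multiplied by $\psi'\circ R$, up to $\mathcal O(\varepsilon L)$. Since this factor is $C^1$, (2), (4) and (5) hold for the multiplied processes. Repeat the proofs with $\chi=1/(\psi\circ R)'$ on $J$. □

**Corollary 4.4** Take two ROC curves, or two quantile functions, each satisfying Condition A. Suppose they are estimated from independent samples whose sizes are even and at least a fixed fraction of their total $N$. If every sample is split, then (8) and (9) hold for the band for the difference of the two curves.

**Proof:** Theorems 3.1 and 3.2 apply to each curve, and the difference of the two Gaussian processes has the form (2). Extract $\zeta$ from the first curve only, and let $z$ be the pair of data processes. Then (11) and (12) hold, and (13) holds with the sum of two integrals. The proofs of Lemma 4.1(ii) and Theorem 4.2 are unchanged. □

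In particular, Corollary 4.4 covers simultaneous bands for quantile treatment effects in a two-arm trial.

**Remark 2:** The exponent $1/2$ in (8) cannot be improved. Fix $F$ and $m/N$. Take two ROC curves in $C^2[0,1]$ with positive slopes and different $\Psi$, and cut the line segment between them into $\lceil\sqrt N\rceil$ equal steps. At some step the distribution function of $\|D\|$ changes by at least $cN^{-1/2}$, while the Kullback–Leibler divergence between the laws of the data stays bounded. By Le Cam's two-point argument, no estimator of that distribution function has error $o_P(N^{-1/2})$ uniformly along the segment. The bound (8) is uniform along it.

**Remark 3:** Gu and Ghosal (2008) allow the interval to expand to $(0,1)$. Our interval is fixed, and we make no claim about its endpoints tending to 0 or 1.

## 5 Size of the effect

We have no closed form for $\kappa$, but it has a simple lower bound.

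**Proposition 5.1** $\ \kappa\ge(\sqrt5-1)\sqrt{2/\pi}>0.98$.

**Proof:** Let $W$ and $W^*$ be independent Brownian motions. Lemma 4.2 with $\xi=1$, followed by scaling, gives
$$\kappa=\lim_{T\to\infty}\Big[E\max_{0\le t\le T}\{W^*(t)+W(t+1)-W(t)\}-E\max_{0\le t\le T}W(t)\Big].$$
An increment of the process in braces over a lag $s>0$ has variance $s+2\min(s,1)$. Let $q=(\sqrt5-1)/2$, so that $q(1+q)=1$. The process $(1+q)W(t+1)-qW(t)$ has the same increment variances. Both processes are centered and Gaussian, so their expected maxima agree.

Let $\vartheta$ maximize $W$ on $[1,T+1]$, and evaluate the second process at $t=\vartheta-1$. Since $EW(\vartheta)=E\max_{[0,T]}W$,
$$\kappa\ge q\liminf_{T\to\infty} E\{W(\vartheta)-W(\vartheta-1)\}.$$
The variable in braces is at least $-\operatorname{osc}_{[0,1]}W$. It converges in law to $\rho(1)$ by (17) below. Fatou's lemma and $E\rho(1)=2\sqrt{2/\pi}$ finish the proof. □

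For example, take the quantile function of a uniform distribution on $[0,1]$. Then $\theta(x)=\sqrt x\,\Psi'(x)$, and (7) becomes
$$\hat c_\alpha/c_\alpha=1+\kappa c_\alpha^{-1/2}N^{-1/4}+o_P(N^{-1/4}).$$
At the 95% level $c_\alpha\le1.36$, the Kolmogorov–Smirnov value. The leading term then amounts to an excess width of at least 15% at $N=1000$, and at least 8% at $N=10{,}000$. These figures evaluate the asymptotic formula; they are not simulation results.

## 6 Proof of the Lemmas

### 6.1 Proof of Lemma 3.1

(i) Condition on $\mathcal F$. Along a chain, the variables $(B\circ\phi)(I_j)/\sqrt{\ell_j}$ are centered and Gaussian. For $j\le k$, their covariance is at most $\phi(I_k)/\sqrt{\ell_j\ell_k}\le C2^{-(k-j)/2}$ in absolute value. The covariance matrix thus has bounded norm and dimension $O(L)$. By the chi-square tail bound, the sum of squares exceeds $CL$ with probability at most $N^{-3}$. There are at most $N$ chains, so $B\circ\phi$ is tame.

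Closure under sums is clear. For Lipschitz $f$, use $|(fY)(I_j)|\le C|Y(I_j)|+C\ell_j\sup|Y|$.

(ii) For a cell $I$ of level $j$, put $d(I)=|\phi(I)-\ell_j|/\sqrt{\ell_j}$. W.h.p. we have $\sup|\phi-R|\le C\varepsilon\sqrt L$ and, along every chain,
$$\sum_jd(I_j)^2\le C\varepsilon^2L+C\varepsilon^4L^2\sum_j\ell_j^{-1}\le C_1\varepsilon^2L,\tag{15}$$
with $C_1\ge1$. These bounds concern $\phi$ only. If they fail, set $\tilde B=B$. Otherwise condition on $\mathcal F$, and keep only the levels with $\ell_j\ge4C_1\varepsilon^2L$. At these levels $\ell_j/2\le\phi(I)\le3\ell_j/2$.

Write $b=B\circ\phi$. We construct $\tilde b=\tilde B\circ R$ at the endpoints of the cells. The values of $b$ at the two ends of $J'$ can be written as $\Sigma_\phi^{1/2}\gamma$, where $\Sigma_\phi$ is their covariance matrix and $\gamma$ is standard normal in $\mathbb R^2$. Give $\tilde b$ the values $\Sigma_R^{1/2}\gamma$ there, where $\Sigma_R$ is the corresponding matrix for $R$. This matrix is nonsingular, so the difference is $\mathcal O(\varepsilon L)$.

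Suppose the cell $I=[s,t]$ of level $j$ is divided at $u$, and let $p=\phi([s,u])/\phi(I)$. By the Markov property,
$$b(u)=(1-p)b(s)+p\,b(t)+\sqrt{p(1-p)\phi(I)}\;\gamma_I,$$
where the $\gamma_I$ are standard normal and independent of each other and of $\gamma$. Define
$$\tilde b(u)=\tfrac12\tilde b(s)+\tfrac12\tilde b(t)+\tfrac12\sqrt{\ell_j}\;\gamma_I .$$
This is Lévy's construction of a bridge. Fill the remaining gaps with independent bridges. The conditional law of $\tilde B$ given $\mathcal F$ is then always that of a Brownian bridge, so $\tilde B$ is independent of $\mathcal F$.

The error $e=b-\tilde b$ satisfies
$$e(u)=(1-p)e(s)+p\,e(t)+(p-\tfrac12)\tilde b(I)+\big\{\sqrt{p(1-p)\phi(I)}-\tfrac12\sqrt{\ell_j}\big\}\gamma_I .$$
Let $I'$ be either half of $I$, and put $\beta(I)=|\tilde b(I)|/\sqrt{R(I)}$. We have
$$|p-\tfrac12|=\frac{|\phi(I')-\phi(I)/2|}{\phi(I)},\qquad \big|\sqrt{p(1-p)}-\tfrac12\big|\le|p-\tfrac12| .$$
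Hence both $\sqrt{\ell_j}\,|p-\frac12|$ and the absolute value of the term in braces are at most $C\{d(I)+d(I')\}$. Also $|\gamma_I|\le C\{\beta(I)+\beta(I')\}$. So, in passing from $I$ to $I'$, the largest value of $|e|$ at the endpoints grows by at most
$$C\{d(I)+d(I')\}\{\beta(I)+\beta(I')\}.$$
Sum along a chain. By the Cauchy–Schwarz inequality, (15) and the tameness of $\tilde b$, the total is $\mathcal O(\varepsilon L)$.

Finally, the monotone functions $\phi$ and $R$ vary by at most $C\varepsilon^2L$ within a finest cell. By regularity of the bridges, $b$ and $\tilde b$ vary there by $\mathcal O(\varepsilon L)$. □

### 6.2 A bound for near maxima

**Lemma 6.1** Let $Z$ have the form (2), with $\sigma$ deterministic and bounded above and below. Let $0<r\le1\le l$, and suppose that $I=[s-r^2,s+r^2]\cap[a,b]$ is nonempty. Then
$$P\Big(\max_IZ\ge\max_{[a,b]}Z-r,\ \sup|V|\le l\Big)\le\frac{C\,l^2(1+lr)^2\,r^2}{\sqrt{(|s-a|+r^2)(|b-s|+r^2)}} .$$

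**Proof:** Write $I=[s_1,s_2]$, $M=\int\sigma\,dW$, and $y=r+\operatorname{osc}_IM+2lr^2$. On the event in question,
$$M(t)-M(s_2)\le y+l(t-s_2)\ \text{ on }[s_2,b],\qquad M(t)-M(s_1)\le y+l(s_1-t)\ \text{ on }[a,s_1].$$
The two increment processes and $y$ are independent. A Brownian motion stays below the line $y+lu$ up to time $T$ with probability
$$\Phi\Big(\frac{lT+y}{\sqrt T}\Big)-e^{-2ly}\,\Phi\Big(\frac{lT-y}{\sqrt T}\Big)\le y(T^{-1/2}+2l).$$
Since $y\ge r$, the first inequality therefore has conditional probability at most $Cyl(|b-s|+r^2)^{-1/2}$. When $b-s_2\le r^2$, this follows from the trivial bound one. The second inequality is treated likewise. Multiply the two bounds and use $Ey^2\le Cr^2(1+lr)^2$. □

### 6.3 Proof of Lemma 4.1

(i) The function $A^\circ+y\chi$ is regular with a larger constant. Every time argument in (4) and (5) is therefore within $C\varepsilon\sqrt L\le\eta^2$ of $t$. This gives (13), and regularity of $z$ and $Z^\circ$ gives (11).

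When $y$ changes to $y'$, the argument in (4) moves by at most $C\varepsilon|y'-y|$. The displacement $\delta$ of $t^\pm$ satisfies
$$\delta\le C\varepsilon|y'-y|+C\varepsilon\sqrt{L(\delta+\varepsilon^2)},$$
so $\delta\le C(\varepsilon|y'-y|+\varepsilon^2L)$. Regularity now gives (12).

(ii) Let $\mathcal E$ be the event that $A^\circ$ and $Z^\circ$ are regular and $|\zeta|\le3K\sqrt L$. It holds w.h.p. if $K$ is large. For regular $z$ define
$$H_x(z)=P(\|\mathbb D_\zeta[z]\|\le x,\ \mathcal E).$$

1. *Anti-concentration.* By (12), for $y'>y$,
$$\sup\mathbb D_{y'}[z]-\sup\mathbb D_y[z]\ge(y'-y)/2-C\varepsilon L,$$
and the same holds for the infimum. Hence, given $(A^\circ,Z^\circ)$, the probability that $\mathcal E$ occurs and one of these extremes lies in a specified interval of length $\delta$ is at most $C(\delta+\varepsilon L)$. In particular,
$$0\le H_{x+\delta}(z)-H_x(z)\le C(\delta+\varepsilon L).\tag{16}$$

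2. *Reduction to $H_x$.* By Markov's inequality, with probability $1-O(N^{-1})$, the process $Z$ is regular and the remainder bound in Theorem 3.2 fails with conditional probability at most $N^{-1}$ given $\mathcal G$. The starred processes are independent of $\mathcal G$. So on this event (16) gives $\sup_x|\hat\Psi(x)-H_x(Z)|\le C\varepsilon L$.

3. *Dependence on $z$.* Let $\mathcal T\subset[a,b]$ be the set where $Z^\circ$ is within $2\eta$ of its maximum or of its minimum. Let $\mathcal T'$ be the $\eta^2$-neighborhood of $\mathcal T$. By (11), the supremum and infimum of $\mathbb D_y[z]$ may be computed over $\mathcal T$. By (13), replacing $z$ by a regular $\tilde z=z-h$ changes them by at most $\int_{\mathcal T'}|h'|$. This bound does not depend on $y$, so Step 1 gives
$$|H_x(z)-H_x(\tilde z)|\le C\int_J|h'(s)|\,P(s\in\mathcal T')\,ds+C\varepsilon L .$$
Apply Lemma 6.1 to $\pm Z^*$, with $r=2\eta$ and $l=C\sqrt L$. This yields
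$$P(s\in\mathcal T')\le\frac{CL\eta^2}{\sqrt{(|s-a|+\eta^2)(|b-s|+\eta^2)}}+CN^{-2}.$$
The $L^2(J)$ norm of the right side is at most $CL^{3/2}\eta^2\le C\varepsilon L^3$. Therefore
$$|H_x(z)-H_x(\tilde z)|\le C\varepsilon L^3\big(1+\|h'\|_{L^2(J)}\big).$$

4. *Concentration.* An element of the Cameron–Martin space of $Z$ has the form $h=R'h_1+h_2\circ R$, with $h_1,h_2$ in the spaces of $A_1,A_2$. So $\|h'\|_{L^2(J)}$ is at most a constant times its Cameron–Martin norm.

   Let $\mu_x$ be a median of $H_x(Z)$, conditional on $Z$ being regular. The set of regular $z$ with $H_x(z)\le\mu_x$ has probability at least $1/3$, and so does the set with $H_x(z)\ge\mu_x$. By Theorem B, with probability $1-O(N^{-3})$, the process $Z$ is within Cameron–Martin distance $C\sqrt L$ of both sets. If $Z$ is also regular, Step 3 gives $|H_x(Z)-\mu_x|\le C\varepsilon L^{7/2}$. Taking expectations, $|\bar\Psi(x)-\mu_x|\le C\varepsilon L^{7/2}$ as well.

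By (11), $H_x$ does not depend on $x$ once $x\ge C\sqrt L$. Take a union bound over the multiples of $\varepsilon$ in $[0,C\sqrt L]$, and use (16) between them. This gives $\sup_x|H_x(Z)-\bar\Psi(x)|\le C\varepsilon L^{7/2}$ w.h.p. Step 2 completes the proof. □

### 6.4 Proof of Lemma 4.2

Let $\mathcal H$ be generated by $(Z^*,\xi,\Gamma)$, and put
$$\Xi=1+\|\xi\|,\qquad \nu(t)=\varepsilon^{-1/2}\{Z(t+\varepsilon\xi(t))-Z(t)\}.$$
By (3), given $\mathcal H$, the supremum of $|\nu|$ over an interval of length $\varepsilon$ exceeds $y$ with probability at most $Ce^{-cy^2/\Xi}$.

1. *The second moment.* Divide $[a,b]$ into equal intervals $I_j$ of length between $\varepsilon/2$ and $\varepsilon$. Put
$$g_j=\varepsilon^{-1/2}\{Z^*(\tau_+)-\max_{I_j}Z^*\},\qquad\nu_j=\sup_{I_j}|\nu|,\qquad S=\sum_je^{-g_j}\ge1 .$$
Some $g_j$ is zero, so $\exp(|\Delta|/\sqrt\varepsilon)\le\sum_je^{\nu_j-g_j}$. Hence
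$$E[\exp(|\Delta|/\sqrt\varepsilon)\mid\mathcal H]\le CSe^{C\Xi},$$
and Markov's inequality gives $E\Delta^2\le C\varepsilon\,E(\Xi+\log S)^2$.

   For integers $k\ge1$ with $k\sqrt\varepsilon\le1$, sum Lemma 6.1 over the midpoints of the $I_j$, taking $r=k\sqrt\varepsilon$. This gives
$$E[\#\{j:g_j\le k\};\ \sup|V^*|\le l]\le Cl^4k^2,$$
where $V^*$ is the drift of $Z^*$. For larger $k$ the same bound is trivial. Thus $E[S;\sup|V^*|\le l]\le Cl^4$. Taking $l=s^{1/8}$ gives $P(S>s)\le Cs^{-1/2}$, uniformly in $\varepsilon$. It follows that $E\Delta^2=O(\varepsilon)$.

2. *The path near its maximum.* Let $v(t)=\int_a^t\sigma^2$. Define $\tilde\rho$ by
$$\tilde\rho(v(t)-v(\tau_+))=Z^*(\tau_+)-Z^*(t),\qquad a\le t\le b,$$
and continue it beyond both ends as a three-dimensional Bessel process. By Theorems C and D, the law of $(v(\tau_+),\tilde\rho)$ has a density with respect to the product of a uniform law and the law of $\rho$.

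   Under that product measure, $\tilde\rho_\varepsilon(u)=\varepsilon^{-1/2}\tilde\rho(\varepsilon u)$ has the law of $\rho$. Its restriction to a compact set is measurable with respect to $\sigma$-fields that decrease, as $\varepsilon\downarrow0$, to the germ field at zero. The germ field is trivial by Blumenthal's law. By reverse martingale convergence, the conditional expectation of any integrable variable given these fields tends to its mean in $L^1$.

   Apply this to the density multiplied by any bounded variable. Under the original measure, $\tilde\rho_\varepsilon$ then converges in law to $\rho$, locally uniformly, and is asymptotically independent of $\mathcal H$. Since $v'=\sigma^2$ is continuous,
$$\varepsilon^{-1/2}\{Z^*(\tau_+)-Z^*(\tau_++\varepsilon u)\}\rightsquigarrow\sigma(\tau_+)\rho(u),\tag{17}$$
jointly with $(\tau_+,\xi,\Gamma)$, where $\rho$ is independent of that triple.

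   Given $\mathcal H$, (2) shows that $\varepsilon^{-1/2}\{Z(\tau_++\varepsilon u)-Z(\tau_+)\}$ converges in law to $\sigma(\tau_+)W(u)$. Also $\xi(\tau_++\varepsilon u)\to\xi(\tau_+)$ locally uniformly. So, if the maximum in $\Delta$ is restricted to $|t-\tau_+|\le\varepsilon T$, then $\Delta/\sqrt\varepsilon$ converges in law, jointly with $\Gamma$, to
$$\sigma(\tau_+)\max_{|u|\le T}\{W(u+\xi(\tau_+))-W(u)-\rho(u)\}.\tag{18}$$

3. *Removing the restriction.* By Theorem D, the probability that $\rho(u)\ge|u|^{1/4}$ for all $|u|\ge T$ tends to one as $T\to\infty$. Scale invariance and absolute continuity transfer this to $\tilde\rho_\varepsilon$, uniformly in $\varepsilon$. So, with probability tending to one uniformly in $\varepsilon$, the left side of (17) is at least $c_1|u|^{1/4}$ whenever $|u|\ge T$ and $\tau_++\varepsilon u\in[a,b]$.

   Given $\mathcal H$, the probability that $|\nu(\tau_++\varepsilon u)|>c_1|u|^{1/4}/2$ for some such $u$ is at most $C\sum_{k\ge T-1}e^{-c\sqrt k/\Xi}$. This also tends to zero. Outside these exceptional events, the points with $|u|\ge T$ contribute at most $-c_1T^{1/4}/2$ to $\Delta/\sqrt\varepsilon$. The point $u=0$ contributes $\nu(\tau_+)$, which is tight.

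   Hence the unrestricted $\Delta/\sqrt\varepsilon$ converges to (18) with $T=\infty$. By scaling and reflection, the conditional mean of that limit given $(\tau_+,\xi,\Gamma)$ is $\kappa\sigma(\tau_+)|\xi(\tau_+)|^{1/2}$. Step 1 provides uniform integrability, and with $\xi=1$ it also shows that $\kappa<\infty$. □

## 7 Appendix

We have used the following known results.

**Theorem A** [Komlós, Major and Tusnády, 1975; Csörgő and Révész, 1978; Chatterjee, 2012]: Let $H_k$ be one of the following processes on $[0,1]$:

- $\sqrt k(\mathbb U_k-\mathrm{id})$;
- $\sqrt k(\mathbb U_k^{-1}-\mathrm{id})$;
- $u\mapsto k^{-1/2}\sum_{i\le ku}e_i$, for uniformly random signs $e_1,\dots,e_k$ with sum zero.

Then $H_k$ can be coupled with a Brownian bridge $B$ so that, for a universal constant $C$ and $k\ge2$,
$$P\Big(\sup_{[0,1]}|H_k-B|>Ck^{-1/2}\log k\Big)\le Ck^{-2}.$$

**Theorem B** [Borell, 1975]: Let $Z$ be a centered Gaussian element of a separable Banach space, and let $\mathcal K$ be the unit ball of its Cameron–Martin space. For every Borel set $E$ and $r>0$, the inner probability of $\{Z\in E+r\mathcal K\}$ is at least $\Phi(\Phi^{-1}(P(Z\in E))+r)$.

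**Theorem C** [Liptser and Shiryaev, 2001, Chapter 7]: Let $W$ be a Brownian motion and $V$ an adapted process with $\int_0^TV^2<\infty$ almost surely. Then the law of $W+\int_0^\cdot V$ on $[0,T]$ is absolutely continuous with respect to Wiener measure.

**Theorem D** [Denisov, 1984; Imhof, 1984; Dvoretzky and Erdős, 1951]: Let $\vartheta$ maximize a Brownian motion $W$ on $[0,T]$. Given $\vartheta$, the processes $W(\vartheta)-W(\vartheta-\cdot)$ and $W(\vartheta)-W(\vartheta+\cdot)$ are independent Brownian meanders of lengths $\vartheta$ and $T-\vartheta$. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process $\rho$ started at zero, on the same interval. Almost surely, $u^{-1/4}\rho(u)\to\infty$ as $u\to\infty$.
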